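# Optimal scaling of the random walk Metropolis: a short proof of Sherlock's criteria for the 0.234 acceptance rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherlock (2013) gave rotation-invariant shell, variability and eccentricity conditions under which a stationary random walk Metropolis algorithm with spherically symmetric proposals has limiting optimal acceptance rate 0.234. We give a short, self-contained proof of this theorem with its hypotheses unchanged. The proof studies the log target along one random line and needs one lemma, where the original uses six. It also closes a gap in the original argument concerning indefinite Hessians. As a by-product, Sherlock's simplified scaling formula holds under the same conditions, without his additional moment and tail assumptions.

*Keywords:* Random walk Metropolis; optimal scaling; optimal acceptance rate; detailed balance

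2020 Mathematics Subject Classification: Primary 60J22; Secondary 60F05, 65C05

## 1. Introduction

The random walk Metropolis (RWM) algorithm explores a density $\pi$ on $\mathbb R^d$ by drawing a symmetric jump $Y=\lambda U$ and moving from $x$ to $x+Y$ with probability
$$\alpha(x,Y):=1\wedge\frac{\pi(x+Y)}{\pi(x)}.$$
Increasing the scale $\lambda$ lengthens the proposed jumps at the cost of more rejections. A familiar compromise is to tune $\lambda$ until about 23.4% of proposals are accepted.

Sherlock [9, Theorem 1] justified this rule, at stationarity and as $d\to\infty$, without prescribing a functional form for $\pi$. Roughly, the gradient norm and Laplacian of $\log\pi$ must concentrate, as must the length of the spherically symmetric jump. The curvature must change little over a jump, and no single direction may dominate either the Hessian or the measure of distance. This article gives a simpler proof of that theorem.

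### 1.1. Existing results and proofs

Roberts, Gelman and Gilks [7] obtained the rule for product targets from a diffusion limit. Bédard [1], [2] allowed unequal scales and found exceptions. Sherlock and Roberts [11] treated unimodal elliptical targets, measuring efficiency by the expected squared jump distance (ESJD). Since [9], Yang, Roberts and Rosenthal [13] have treated dependent targets with Gaussian proposals under coordinatewise conditions on three derivatives. Vogrinc and Kendall [12] and Dobson, Sanz-Serna and Zygalakis [4] derive scaling limits for product targets from the symmetry of the Metropolis–Hastings ratio. These results have different hypotheses, and we know of no other proof of the theorem in [9].

The proof in [9] rests on six lemmas. Three limit results for spherical distributions are imported from [10], a result on expectations from [8], and an identity for uphill moves from [11]. The sixth controls a Taylor remainder through a quantile coupling with a Gaussian vector.

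We retain the Taylor expansion and the idea of a Gaussian comparison from [9], and we rederive the uphill identity of [11]. The saving comes from writing the jump, at the outset, as a nearly constant multiple of a Gaussian vector. The problem then concerns one random function of one real variable. Its initial slope is conditionally Gaussian, and the variation of its second derivative is controlled directly by hypothesis. No limit theory for spherical distributions or separate remainder lemma is needed.

What remains is to show that the second derivative concentrates. For a log-concave target this follows from Chebyshev's inequality. For general targets, [9] appeals to its Lemma 2, which is false as stated for indefinite Hessians (see Section 4). We supply a short argument from detailed balance, which we believe to be new.

### 1.2. Outline of this article

Section 2 fixes notation and Section 3 states the results. Section 4 illustrates the difficulty with indefinite Hessians, and Section 5 discusses the argument. The proofs are in Appendix A.

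## 2. Notation

### 2.1. Sequences of random variables

Dependence on $d$ is suppressed, and limits are taken as $d\to\infty$. The state $X\sim\pi$ and the spherically symmetric vector $U$ are independent, and $Z\sim N(0,I_d)$ is independent of $X$. Convergence in probability and in distribution are written $\xrightarrow{\mathbb P}$ and $\xrightarrow{D}$. The standard normal distribution function is $\Phi$.

### 2.2. Derivatives of the target

As in [9], $\log\pi$ is twice continuously differentiable. Put
$$M(x):=\nabla\log\pi(x),\qquad H(x):=-\operatorname{Hess}\log\pi(x),\qquad \Delta(x,u):=H(x+u)-H(x).$$
The eigenvalues $\beta_i(x)$ of $H(x)$ may have either sign, and $\beta_{\max}(x):=\max_i|\beta_i(x)|$. Again as in [9], $\operatorname{tr}H(X)\neq0$ almost surely.

### 2.3. Acceptance rate and expected squared jump distance

For a symmetric positive definite matrix $T$, let $S(y):=y^\top Ty$ and $\tilde T:=\operatorname{tr}T$, and let $\tau_{\max}$ be the largest eigenvalue of $T$. With $Y=\lambda U$, the acceptance rate is $\mathbb E[\alpha(X,Y)]$ and the generalised ESJD is $\mathbb E[S(Y)\alpha(X,Y)]$.

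## 3. Theoretical results

### 3.1. Fundamental results

The following are Conditions 1–5 of [9]. They involve positive deterministic sequences $\tilde M$, $\tilde H$ and $k$. We write $\varepsilon:=\tilde M/\tilde H$.

**Condition 1.** (Target shells.) $\|M(X)\|/\tilde M\xrightarrow{\mathbb P}1$ and $\operatorname{tr}H(X)/\tilde H\xrightarrow{\mathbb P}1$.

**Condition 2.** (Relative variability.) For every fixed $L>0$,
$$\sup_{0\le t\le L}\frac{|Z^\top\Delta(X,t\varepsilon Z)Z|}{\tilde H}\xrightarrow{\mathbb P}0.$$

**Condition 3.** (Target eccentricity.) $\beta_{\max}(X)/\operatorname{tr}H(X)\xrightarrow{\mathbb P}0$.

**Condition 4.** (Proposal shell.) $\|U\|/k\to1$ in mean square.

**Condition 5.** (Distance eccentricity.) $\tau_{\max}/\tilde T\to0$.

**Theorem 1.** ([9, Theorem 1].) *Assume Conditions 1–5. Fix $\mu>0$ and take $\lambda=\mu d^{1/2}\tilde M/(k\tilde H)$. Then*
$$\mathbb E[\alpha(X,Y)]\to2\Phi(-\mu/2),\tag{1}$$
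$$\frac{\tilde H^2}{\tilde M^2\tilde T}\,\mathbb E[S(Y)\alpha(X,Y)]\to2\mu^2\Phi(-\mu/2).\tag{2}$$

The limit in (2) is the function maximised in [7], which gives the usual rule.

**Corollary 1.** *Under Conditions 1–5, the limiting rescaled ESJD is greatest at $\mu\approx2.38$, where the limiting acceptance rate is approximately $0.234$.*

### 3.2. Simplified scaling

Theorem 2 of [9] simplifies the scale using two further assumptions: the tail condition $\partial\pi/\partial x_i\to0$ as $|x_i|\to\infty$, and Condition 6 below. Its second part also uses Condition 7 below. We need none of these for the first part, and we do not need the tail condition for the second.

**Condition 6.** (Strong target shells.) The first limit in Condition 1 holds in mean square, and the second holds in $L^1$.

**Condition 7.** (Bounded eccentricity.) There is a constant $\kappa$ such that $\beta_{\max}(X)\le\kappa|\operatorname{tr}H(X)|$ almost surely for every $d$.

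**Theorem 2.** (a) *Conditions 1–3 imply $\tilde M^2/\tilde H\to1$. Under Conditions 1–5, with $\mu>0$ fixed and $\lambda=\mu d^{1/2}/(k\tilde H^{1/2})$, the limit (1) holds and*
$$\frac{\tilde H}{\tilde T}\,\mathbb E[S(Y)\alpha(X,Y)]\to2\mu^2\Phi(-\mu/2).\tag{3}$$

(b) *Under Conditions 1–4, 6 and 7, the matrix $T=\mathbb E[H(X)]$ is positive definite for all large $d$ and satisfies Condition 5. Part (a) therefore applies to it, and $\tilde T/\tilde H\to1$.*

## 4. Example

Lemma 2 of [9], applied to Gaussian proposals, asserts that Condition 3 alone gives $Z^\top H(X)Z/\operatorname{tr}H(X)\xrightarrow{\mathbb P}1$. Cancellation between eigenvalues can prevent this.

For $d\ge2$, let $B$ be diagonal with entries $(-1)^i+d^{-1/2}$, and take
$$\pi(x)\propto\exp\{-\tfrac12x^\top Bx-K_d(\|x\|-1)_+^4\}.$$
Choose $K_d>0$ so large that $\mathbb P(\|X\|<1)\ge1-1/d$. Then $H(X)=B$ with probability tending to 1. The eigenvalues of $B$ are bounded and $\operatorname{tr}B\sim d^{1/2}$, so Condition 3 holds. Nevertheless,
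$$\frac{Z^\top BZ}{d^{1/2}}=\frac{\|Z\|^2}{d}+\frac1{d^{1/2}}\sum_{i=1}^d(-1)^iZ_i^2\xrightarrow{D}N(1,2).$$

This is not a counterexample to Theorem 1. Lemma 1 below shows that Conditions 1–3 together do force concentration.

## 5. Discussion

Under Conditions 1–3, the rescaled log target along a Gaussian direction is asymptotically the parabola $tG-t^2/2$, with $G$ standard normal. The proposal lands near $t=\mu$, so it goes uphill with limiting probability $\Phi(-\mu/2)$. Detailed balance doubles this to give the acceptance rate. The squared length of the proposal is asymptotically deterministic, which gives the ESJD.

The behaviour in Section 4 is excluded for the following reason. If the curvature had nonvanishing fluctuations, they would be nearly Gaussian, so the log target would be strongly convex along a positive fraction of lines. Uphill moves along those lines would end where the slope is very large. At stationarity such slopes are rare.

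Two devices in the proofs have further precedents. Pairing $Z$ with $-Z$ to obtain a favourable initial slope is used by Power [6] to bound acceptance rates. The relation $\tilde M^2\sim\tilde H$ is an instance of the known principle that a limiting Gaussian log acceptance ratio has mean equal to minus half its variance [3], [4], [12].

## Appendix A. Proofs

### A.1. Preliminary results

**Detailed balance.** Let $Y$ be any jump independent of $X$ with the same law as $-Y$. The map $(x,y)\mapsto(x+y,-y)$ preserves both the measure $\mathrm dx\,\mathbb P(Y\in\mathrm dy)$ and the function $\pi(x)\alpha(x,y)=\pi(x)\wedge\pi(x+y)$. Hence, for measurable $g\ge0$,
$$\mathbb E[\alpha(X,Y)g(X,Y)]=\mathbb E[\alpha(X,Y)g(X+Y,-Y)].\tag{4}$$

**Normal approximation.** We use the classical Berry–Esseen inequality [5, Section XVI.5]. If $\xi_1,\dots,\xi_d$ are independent and centred, with total variance $\sigma^2>0$, then
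$$\sup_u\Big|\mathbb P\Big(\sum_i\xi_i\le u\Big)-\Phi(u/\sigma)\Big|\le\frac6{\sigma^3}\sum_i\mathbb E|\xi_i|^3.\tag{5}$$

**The target along a line.** Put $a:=\tilde M^2/\tilde H$ and
$$f(t):=\frac1a\log\frac{\pi(X+t\varepsilon Z)}{\pi(X)}.$$
Then $f(0)=0$, and
$$f'(t)=\frac{Z\cdot M(X+t\varepsilon Z)}{\tilde M},\qquad f''(t)=-\frac{Z^\top H(X+t\varepsilon Z)Z}{\tilde H}.$$
Let $G:=f'(0)$ and $Q:=-f''(0)$. Given $X$, the variable $G$ is centred normal with variance $\|M(X)\|^2/\tilde M^2$. Conditions 1 and 2 therefore give
$$G\xrightarrow{D}N(0,1),\qquad\sup_{0\le t\le L}|f''(t)+Q|\xrightarrow{\mathbb P}0\quad\text{for every }L>0.\tag{6}$$

**Lemma 1.** *Under Conditions 1–3, $Q\xrightarrow{\mathbb P}1$.*

*Proof.* Given $X$, the variable $Q$ has the law of $\sum_ib_iZ_i^2$, where $b_i:=\beta_i(X)/\tilde H$. Its conditional mean and variance are $m:=\sum_ib_i$ and $\sigma^2:=2\sum_ib_i^2$. Conditions 1 and 3 give
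$$m\xrightarrow{\mathbb P}1,\qquad b:=\max_i|b_i|\xrightarrow{\mathbb P}0.$$
By Chebyshev's inequality, $\mathbb P(|Q-m|>\delta)\le\mathbb E[1\wedge(\sigma^2/\delta^2)]$ for $\delta>0$. It thus suffices to prove $\sigma\xrightarrow{\mathbb P}0$. (If all $b_i\ge0$, this is immediate from $\sigma^2\le2bm$.)

We first show that $\mathbb P(Q\le-2)\to0$. Fix $L>0$ and write $\alpha_L:=\alpha(X,L\varepsilon Z)$. If $G\ge0$ and $f''\ge1$ on $[0,L]$, then $f'(L)\ge L$ and $f(L)>0$, so $\alpha_L=1$. By (6),
$$\begin{aligned}\mathbb P(G\ge0,\ Q\le-2)&\le\mathbb E[\alpha_L\mathbf 1\{f'(L)\ge L\}]+o(1)\\&=\mathbb E[\alpha_L\mathbf 1\{G\le-L\}]+o(1)\le\Phi(-L)+o(1).\end{aligned}$$
The equality is (4) for the jump $L\varepsilon Z$, since reversing this jump replaces the initial slope $G$ by $-f'(L)$. Now $Z\mapsto-Z$ changes the sign of $G$ and preserves $Q$, so $\limsup\mathbb P(Q\le-2)\le2\Phi(-L)$. Letting $L\to\infty$ proves the claim.

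Next fix $\eta>0$ and apply (5), given $X$, to $\xi_i=b_i(Z_i^2-1)$. Since $\sum_i|b_i|^3\le b\sigma^2$, the error is at most $Cb/\sigma$ for an absolute constant $C$. On the event $\{\sigma>\eta,\ m\le2\}$ we obtain
$$\mathbb P(Q\le-2\mid X)\ge\mathbb P(Q-m\le-4\mid X)\ge\Phi(-4/\eta)-Cb/\eta.$$
Consequently,
$$\Phi(-4/\eta)\,\mathbb P(\sigma>\eta,\ m\le2)\le\mathbb P(Q\le-2)+\mathbb E[1\wedge(Cb/\eta)]\to0.$$
As $\mathbb P(m>2)\to0$, this proves $\sigma\xrightarrow{\mathbb P}0$. ∎

### A.2. Proof of Theorem 1

By spherical symmetry we may take $U=RZ/\|Z\|$, where $R$ has the law of $\|U\|$ and is independent of $(X,Z)$. Then, by Condition 4 and the law of large numbers,
$$Y=s\varepsilon Z,\qquad s:=\mu\,\frac Rk\,\frac{d^{1/2}}{\|Z\|}\xrightarrow{\mathbb P}\mu.$$
Put $W:=f(s)$, so that $\alpha:=\alpha(X,Y)=1\wedge e^{aW}$.

*Acceptance rate.* On $\{s\le2\mu\}$, Taylor's theorem gives
$$|W-sG+\tfrac12s^2|\le2\mu^2\sup_{0\le t\le2\mu}|f''(t)+1|.$$
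The right side tends to 0 in probability by (6) and Lemma 1. Hence
$$W\xrightarrow{D}W_\infty\sim N(-\mu^2/2,\ \mu^2).\tag{7}$$
Taking $g(x,y)=\mathbf 1\{\pi(x+y)<\pi(x)\}$ in (4) gives
$$\mathbb E[\alpha\mathbf 1\{W<0\}]=\mathbb P(W>0).\tag{8}$$
Thus $\mathbb E[\alpha]=\mathbb P(W\ge0)+\mathbb P(W>0)\to2\Phi(-\mu/2)$, which is (1).

*Jump distance.* Let
$$V:=\frac{S(Y)}{\mu^2\varepsilon^2\tilde T}=\frac{s^2}{\mu^2}\,\frac{Z^\top TZ}{\tilde T}\ge0.$$
The last fraction has mean 1 and variance $2\operatorname{tr}(T^2)/\tilde T^2\le2\tau_{\max}/\tilde T\to0$, so $V\xrightarrow{\mathbb P}1$. Also $\mathbb E[UU^\top]=\mathbb E[R^2]I_d/d$, so $\mathbb E[V]=\mathbb E[R^2]/k^2\to1$. As in Scheffé's lemma, bounded convergence now gives
$$|\mathbb E[V\alpha]-\mathbb E[\alpha]|\le\mathbb E|V-1|=\mathbb E[V]-1+2\,\mathbb E[(1-V)_+]\to0.$$
The left side of (2) equals $\mu^2\mathbb E[V\alpha]$, so (2) follows from (1). ∎

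### A.3. Proof of Theorem 2

(a) Under Conditions 1–3, both (7) and (8) hold for the Gaussian proposal with $k=d^{1/2}$. The function
$$\psi(c):=\mathbb E[e^{cW_\infty}\mathbf 1\{W_\infty<0\}],\qquad c>0,$$
is strictly decreasing. The density $p$ of $W_\infty$ satisfies $e^wp(w)=p(-w)$, so $\psi(1)=\mathbb P(W_\infty>0)$. Therefore (7) and (8) give
$$\mathbb E[e^{aW}\mathbf 1\{W<0\}]\to\psi(1).$$
If $a\ge c>1$ along a subsequence, then (7) gives $\psi(1)\le\psi(c)$. If $a\le c<1$ along a subsequence, it gives $\psi(1)\ge\psi(c)$. Both are impossible, so $a\to1$.

It follows that Condition 4 is preserved when $k$ is replaced by $a^{1/2}k$. Applying Theorem 1 with this replacement gives (1) and (3) at the stated scale.

(b) Take $d$ large enough that $\mathbb E\|M(X)\|^2$ and $\mathbb E|\operatorname{tr}H(X)|$ are finite. In the notation of Lemma 1, Condition 7 reads $b\le\kappa|m|$, so $T=\mathbb E[H(X)]$ exists. By Condition 6,
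$$\frac{\tilde T}{\tilde H}=\mathbb E[m]\to1,\qquad\frac{\|T\|_{\mathrm{op}}}{\tilde H}\le\mathbb E[b]\le\mathbb E[b\wedge\kappa]+\kappa\,\mathbb E|m-1|\to0.$$
This proves Condition 5.

For a unit vector $v$, the functions $\partial_v\pi=(v\cdot M)\pi$ and $\partial_v^2\pi=((v\cdot M)^2-v^\top Hv)\pi$ are integrable on $\mathbb R^d$, and hence on almost every line parallel to $v$. On each such line $\partial_v\pi$ tends to 0 at both ends. Thus $\int\partial_v^2\pi=0$, that is,
$$v^\top Tv=\mathbb E[(v\cdot M(X))^2].$$
This is positive, because a probability density cannot be constant along every line parallel to $v$. ∎
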